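# Noisy mean shift finds the highest mode, almost in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

The highest mode of a Gaussian kernel density estimate is a basic statistic of a dataset, yet the cost of finding it in high dimension has been unknown. We prove that (1) for $n$ points in any dimension, a point with at least $1-\varepsilon$ times the maximum density can be found in time $n^{O(\log\log(n/\varepsilon))}$, up to a polynomial in the dimension, and (2) under the randomized Exponential Time Hypothesis, time $n^{o(\log\log n)}$ is not enough for $\varepsilon=1/n$. The algorithm's noise step uses the additive invariance of Gaussian affinities, which Bergam, Snoeck and Verma used to expose failures of t-SNE.

## 1 Introduction

Kernel density estimates turn a dataset into a smooth landscape, whose peaks serve as cluster centers and typical examples. The usual tool for locating them is mean shift (Fukunaga & Hostetler, 1975; Cheng, 1995), which repeatedly moves a query point to a Gaussian-weighted average of the data. Mean shift always climbs, but it may stop at a low peak.

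Lee et al. (2021) showed that the highest peak can be approximated in quasi-polynomial time in any dimension. For relative error $\varepsilon$, their running time is exponential in $\varepsilon^{-2}\log^3 n$. Luo et al. (2023) proved NP-hardness for the box kernel and asked for a hardness result for the Gaussian kernel. For the Gaussian kernel at high accuracy, both a polynomial-time algorithm and NP-hardness remained possible.

We give evidence against both. Bergam et al. (2025) build their critique of t-SNE on the fact that normalized Gaussian affinities ignore a constant added to all squared distances. They use it to deform a dataset drastically without changing its plot. Our algorithm's noise step applies it to the query point. Isotropic noise in high dimension throws a query far from the data, but its main effect on the squared distances is a common shift, which mean shift cannot see. Near the highest mode, the noise that survives is no larger than it would be in $O(\log n)$ dimensions. This makes random search affordable.

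The paper has two main results.

**(i) An almost polynomial algorithm.** Mean shift with geometrically decreasing noise, restarted $n^{O(\log\log n)}$ times, approximates the maximum density within any fixed factor (Theorem 3 and Corollary 4). A local step then reaches relative error $\varepsilon$ in total time $n^{O(\log\log(n/\varepsilon))}$ (Theorem 6).

**(ii) A matching lower bound.** Under the Exponential Time Hypothesis (ETH), the exponent $\log\log n$ is optimal for $\varepsilon=1/n$ (Theorem 8). Under Gap-ETH, no polynomial-time algorithm achieves a constant factor (Theorem 9). Both bounds hold for datasets arbitrarily close to a regular simplex.

| Fraction of the maximum density | Time that suffices | Time that does not suffice |
|---|---|---|
| $1-1/n$ | $n^{O(\log\log n)}$ | $n^{o(\log\log n)}$ (ETH) |
| any constant in $(0,1)$ | $n^{O(\log\log n)}$ | $n^{o(\log\log\log n)}$ (Gap-ETH) |
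| $n^{-\theta}$, for small fixed $\theta$ | $n^{O(\log(1/\theta))}$ | one polynomial for all $\theta$ (Gap-ETH) |

As far as we know, these are the first superpolynomial lower bounds for the Gaussian kernel, and the first algorithm with running time $n^{o(\log n)}$ in unrestricted dimension.

## 2 Related Work

### 2.1 Guarantees for Mode Finding

Let $\rho\ge 1/n$ be a lower bound on the maximum density, and let $D$ be the dimension. Up to polynomial factors, Lee et al. (2021) achieve the running times
$$\Big(\log\frac{D}{\varepsilon\rho}\Big)^{O(D)}\qquad\text{and}\qquad \Big(\log\frac1{\varepsilon\rho}\Big)^{O(\varepsilon^{-2}\log^3(1/\varepsilon\rho))}.$$
The first uses Taylor expansion and polynomial system solving, which we borrow for our local step. The second adds a random projection, an approach that Luo et al. (2023) extend to other kernels. Maurey's sampling argument gives a further baseline of $n^{O(\log n/\varepsilon)}$, by enumerating averages of $O(\log n/\varepsilon)$ data points. For $\varepsilon=1/n$ and large $D$, all of these bounds are at least exponential in $n$. Theorem 6 replaces the second exponent above by $O(1+\log(1/\rho))$.

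The insensitivity of Gaussian affinities to shifts and to high-dimensional noise was studied earlier by El Karoui (2010) and Lee & Verleysen (2011). Alternating noise and denoising at decreasing scales is familiar from generative modeling (Song & Ermon, 2019). Our analysis uses two standard devices: the duality between sub-Gaussian bounds and entropy inequalities (Bobkov & Götze, 1999), and the Gaussian shift argument behind the dual Sudakov inequality (Ledoux & Talagrand, 1991).

### 2.2 Obstacles to Mode Finding

A Gaussian mixture can have more modes than components (Carreira-Perpiñán & Williams, 2003). The regular simplex already yields exponentially many critical points (Edelsbrunner et al., 2013). General bounds on the number of modes appear in Améndola et al. (2020) and Nguyen (2026). These results concern the shape of the landscape and do not imply computational hardness.

Our reduction stores information in faint oscillations of a nearly flat density. Such oscillations were used to create many modes by Kashyap & Krishnapur (2020) and Polyanskiy & Wu (2020). Packing several Boolean variables into one coordinate is a standard route to slightly superexponential lower bounds (Lokshtanov et al., 2011).

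## 3 Preliminaries

For points $x_1,\dots,x_n\in\mathbb R^D$ with $n\ge8$, and positive weights $\lambda_i$ summing to one, let
$$f(y)=\sum_{i=1}^n\lambda_i e^{-\|y-x_i\|^2/2},\qquad f^*=\max_y f(y).$$
After a linear change of coordinates, this covers every Gaussian mixture with a common covariance. When all $\lambda_i=1/n$, we call $f=f_X$ the kernel density estimate of the dataset $X$. Our algorithms allow arbitrary weights, and our lower bounds use equal weights.

**Definition 1.** For $\alpha\in(0,1]$, a point $y$ is an *$\alpha$-mode* if $f(y)\ge\alpha f^*$.

Fix a maximizer $y^*$ and a known number $\Lambda\ge\max\{2,\log(1/f^*)\}$. Since $f^*\ge\max_i\lambda_i\ge1/n$, the choice $\Lambda=\log n$ is always valid.

The affinities of a query $y$, their mean and their covariance are
$$p_i(y)=\frac{\lambda_ie^{-\|y-x_i\|^2/2}}{f(y)},\qquad m(y)=\sum_ip_i(y)x_i,\qquad \Sigma(y)=\sum_ip_i(y)(x_i-m(y))(x_i-m(y))^\top .$$
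The map $m$ is one step of mean shift. Differentiation gives $\nabla\log f(y)=m(y)-y$, and shows that the Jacobian of $m$ is $\Sigma$. In particular, $m(y^*)=y^*$ and $0\preceq\Sigma(y^*)\preceq I$.

Moving the query from $y$ to $y+z$ adds $\|z\|^2-2\langle z,x_i-y\rangle$ to the $i$-th squared distance. By additive invariance, the term $\|z\|^2$ drops out of the affinities:
$$p_i(y+z)=\frac{p_i(y)e^{\langle z,x_i-y\rangle}}{Z_y(z)},\qquad Z_y(z):=\sum_ip_i(y)e^{\langle z,x_i-y\rangle}=e^{\|z\|^2/2}\,\frac{f(y+z)}{f(y)}.\tag{1}$$
At the highest mode, Jensen's inequality and maximality give
$$1\le Z_{y^*}(z)\le e^{\|z\|^2/2},\qquad\text{and hence}\qquad f(y^*+z)\ge e^{-\|z\|^2/2}f^*.\tag{2}$$

Throughout, $g$ denotes a standard Gaussian vector. Algorithms are randomized and succeed with probability at least $2/3$. We describe them over the real numbers and address rounding at the end of each appendix. Proofs are in the appendices.

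## 4 Finding the Highest Mode

### 4.1 Large Noise, Small Effect

The point $y^*+\sigma g$ has squared distance about $\sigma^2D$ from the mode. One step of mean shift removes the dependence on $D$.

**Lemma 2.** For $0<\sigma\le1/2$,
$$\mathbb E\,\|m(y^*+\sigma g)-y^*\|^2\le8\sigma^2\Lambda .$$

An algorithm cannot center its noise at the unknown point $y^*$. However, two Gaussians of variance $\sigma^2$ with centers at distance $r$ can be exchanged at a cost of $e^{r^2/\sigma^2}$, in any dimension. Take $\sigma$ to be a small multiple of $r/\sqrt\Lambda$. Then a guess at distance $r$ from $y^*$ becomes a guess at distance $r/2$ with probability $e^{-O(\Lambda)}$, which is at least inverse polynomial in $n$. We repeat this step.

> **Algorithm 1 (noisy mean shift).** Let $y_0$ be a uniformly random data point. For $t=0,\dots,T-1$, draw a fresh standard Gaussian vector $g_t$ and set
> $$y_{t+1}=m(y_t+2^{-t-2}g_t).$$
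> Return $y_T$.

**Theorem 3.** With probability at least $e^{-65\Lambda T}/n$, Algorithm 1 returns a point with $\|y_T-y^*\|\le2^{1-T}\sqrt\Lambda$.

The initial distance is only $O(\sqrt{\log n})$, so $O(\log\log n)$ successful steps bring it down to a constant.

**Corollary 4.** Let $\varepsilon,\theta\in(0,1/2]$. Restarting Algorithm 1 and keeping the output of highest density finds

- a $(1-\varepsilon)$-mode in time $D\cdot n^{O(\log\log n+\log(1/\varepsilon))}$, and
- an $n^{-\theta}$-mode in time $D\cdot n^{O(\log(1/\theta))}$.

### 4.2 Many Dimensions, Few Flat Directions

For very small $\varepsilon$, further halving is wasteful. The matrix $\Sigma(y^*)$ has trace at most $2\Lambda$, so near $y^*$ the function $\log f$ is strongly concave in all but $O(\Lambda)$ directions. Ordinary mean shift solves for the concave directions. What remains is an analytic function of $O(\Lambda)$ variables, which a polynomial of degree $O(\log(1/\varepsilon))$ approximates well.

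**Lemma 5.** Given $\varepsilon\in(0,1/2]$ and a point $c$ with $\|c-y^*\|\le10^{-6}$, one can compute a $(1-\varepsilon)$-mode deterministically in time $\mathrm{poly}(n,D)\cdot(2+\log(1/\varepsilon))^{O(\Lambda)}$.

Combining the two stages gives our main upper bound.

**Theorem 6.** For every $\varepsilon\in(0,1/2]$, a $(1-\varepsilon)$-mode can be found in time
$$\mathrm{poly}(n,D)\cdot\big(\Lambda+\log(1/\varepsilon)\big)^{O(\Lambda)} .$$
For $\Lambda=\log n$, this is $\mathrm{poly}(D)\cdot n^{O(\log\log(n/\varepsilon))}$.

Even $\varepsilon=2^{-\mathrm{poly}(n)}$ costs only $\mathrm{poly}(D)\cdot n^{O(\log n)}$. So Gaussian mode finding to polynomially many bits of accuracy is not NP-hard, unless all of NP has randomized quasi-polynomial algorithms.

## 5 Hardness of Finding the Highest Mode

We use the randomized forms of two standard hypotheses about 3-CNF formulas on $v$ variables.

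- **ETH** (Impagliazzo & Paturi, 2001). For some $\beta>0$, satisfiability cannot be decided in time $O(2^{\beta v})$.
- **Gap-ETH** (Dinur, 2016; Manurangsi & Raghavendra, 2017). For some $\beta,\delta>0$ and $B$, time $O(2^{\beta v})$ is not enough to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses. Here each variable occurs in between $1$ and $B$ clauses.

The bounded-occurrence form of Gap-ETH follows from the form with $O(v)$ clauses by expander replacement (Papadimitriou & Yannakakis, 1991).

**Definition 7.** A dataset is a *$\gamma$-near-simplex* if its largest squared interpoint distance is at most $1+\gamma$ times its smallest.

In the next two theorems, $\gamma\in(0,1]$ is any constant. The input is the kernel density estimate of an $n$-point $\gamma$-near-simplex in dimension at most $2n$.

**Theorem 8.** Assume ETH and fix $\tau\in(0,1]$. No algorithm finds a $(1-\varepsilon)$-mode with $\varepsilon=\exp(-(\log n)^\tau)$ in time $n^{o(\log\log n)}$.

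Taking $\tau=1$, Theorems 6 and 8 show that under ETH the optimal exponent at accuracy $1/n$ has order exactly $\log\log n$.

**Theorem 9.** Assume Gap-ETH.

1. For every $a\ge1$ there is $\theta>0$ such that no algorithm finds an $n^{-\theta}$-mode in time $O(n^a)$.
2. For fixed $\tau\in(0,1)$, no algorithm finds an $\exp(-(\log n)^{\tau})$-mode in time $n^{o(\log\log\log n)}$.

Together with Corollary 4, this locates the limit of polynomial time under Gap-ETH. Every factor $n^{-\theta}$ is attainable, and no factor $n^{-o(1)}$ is.

The reduction starts from the uniform distribution on a ball of radius $O(\sqrt d)$ in $\mathbb R^d$. After smoothing, its density is nearly constant on $[-\pi,\pi]^d$. We add a periodic ripple that lets each coordinate select one of $q$ symbols and penalizes violated clauses. Smoothing damps the ripple by $e^{-O(q^2)}$, while $e^{O(d)}$ samples reproduce the density to relative accuracy $e^{-\Omega(d)}$. So $q$ can be a power of $d$, and $n$ points can encode $d\log q=\Theta(\log n\log\log n)$ Boolean variables.

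To reach a near-simplex, we duplicate the points and apply the impostor construction of Bergam et al. (2025), which adds a constant to every squared interpoint distance. With enough duplicates, this preserves the mode-finding problem.

**Lemma 10.** Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, $C>0$ and $M=\lceil e^{6C}\rceil$. Define
$$X'=\{(x_i,\sqrt C\,e_{ij}):i\in[n],\ j\in[M]\}\subset\mathbb R^d\times\mathbb R^{nM},$$
where the $e_{ij}$ are the standard basis vectors. The squared interpoint distances of $X'$ have the form $\|x_i-x_{i'}\|^2+2C$. For all $y$ and $w$,
$$f_{X'}(y,0)=e^{-C/2}f_X(y),\qquad f_{X'}(y,w)\le(1+e^{-C})\,f_{X'}(y,0).$$

## 6 Discussion

Additive invariance makes Gaussian affinities blind to most of a high-dimensional displacement. For t-SNE, this loses information about the data. For mode finding, the related bound of Lemma 2 makes random search cost about what it would in $O(\log n)$ dimensions. The lower bound is already present in that dimension: before Lemma 10 is applied, our instances have $D=\Theta(\log n)$. They therefore also show that the low-dimensional bound $(\log n)^{O(D)}$ of Lee et al. (2021) cannot be improved to $\mathrm{poly}(n)\cdot(\log n)^{o(D)}$ at $\varepsilon=1/n$, under ETH.

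The exponent is determined at high accuracy only. For a constant approximation factor, our bounds leave a gap between $\log\log\log n$ and $\log\log n$. The constants in our analysis are also far too large to predict how noisy mean shift performs in practice.

## A Appendix: Finding the Highest Mode

All procedures commute with translations, so in the analysis we assume $y^*=0$. Write $p_i=p_i(0)$ and $Z=Z_0$.

### A.1 Noisy Mean Shift

**Proof of Lemma 2.** Let $\kappa(z)=\sum_ip_i(z)\log(p_i(z)/p_i)$, a bounded nonnegative function of $z$. By Jensen's inequality, for all real numbers $a_i$,
$$\sum_ip_i(z)a_i\le\kappa(z)+\log\sum_ip_ie^{a_i}.\tag{3}$$

First take $a_i=\langle m(z),x_i\rangle$. By (2), the last term of (3) is at most $\|m(z)\|^2/2$, so
$$\|m(z)\|^2\le2\kappa(z).\tag{4}$$

Next take $a_i=\|x_i\|^2/2$. Since $\sum_ip_ie^{\|x_i\|^2/2}=1/f^*\le e^\Lambda$,
$$\operatorname{tr}\Sigma(z)\le\sum_ip_i(z)\|x_i\|^2\le2\kappa(z)+2\Lambda.\tag{5}$$

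By (1) and (2), $\kappa(z)=\langle z,m(z)\rangle-\log Z(z)\le\langle z,m(z)\rangle$. The map $m$ and its Jacobian $\Sigma$ are bounded, so Gaussian integration by parts applies. With (5), it gives
$$\mathbb E\,\kappa(\sigma g)\le\mathbb E\langle\sigma g,m(\sigma g)\rangle=\sigma^2\,\mathbb E\operatorname{tr}\Sigma(\sigma g)\le2\sigma^2\,\mathbb E\,\kappa(\sigma g)+2\sigma^2\Lambda.$$
As $2\sigma^2\le1/2$, we get $\mathbb E\,\kappa(\sigma g)\le4\sigma^2\Lambda$. Now apply (4). ∎

**Proof of Theorem 3.** Put $r_t=2^{1-t}\sqrt\Lambda$ and $\sigma_t=2^{-t-2}=r_t/(8\sqrt\Lambda)$. Since $e^{-\Lambda}\le f(0)\le\max_ie^{-\|x_i\|^2/2}$, some data point has norm at most $\sqrt{2\Lambda}\le r_0$. It is chosen as $y_0$ with probability at least $1/n$.

Condition on a history with $\|y_t\|\le r_t$. Let
$$E=\{z:\|m(z)\|\le r_t/2\},\qquad \mu^*=\mathcal N(0,\sigma_t^2I),\qquad \mu=\mathcal N(y_t,\sigma_t^2I).$$
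Since $8\sigma_t^2\Lambda=r_t^2/8$, Lemma 2 and Markov's inequality give $\mu^*(E)\ge1/2$. By Cauchy–Schwarz,
$$\frac14\le\mu^*(E)^2\le\mu(E)\int\Big(\frac{d\mu^*}{d\mu}\Big)^2d\mu=\mu(E)\,e^{\|y_t\|^2/\sigma_t^2}\le\mu(E)\,e^{64\Lambda}.$$
So $\|y_{t+1}\|\le r_{t+1}$ has conditional probability $\mu(E)\ge e^{-64\Lambda}/4\ge e^{-65\Lambda}$. Multiplying over $t$ proves the theorem. ∎

**Proof of Corollary 4.** Take $\Lambda=\log n$. By (2), a successful run returns an $\exp(-2\cdot4^{-T}\log n)$-mode. Among $\lceil2n^{65T+1}\rceil$ independent runs, one succeeds with probability at least $1-e^{-2}$. Each run costs $O(nDT)$. Take $T=\lceil\log_4(2\varepsilon^{-1}\log n)\rceil$ for the first claim and $T=\lceil\log_4(2/\theta)\rceil$ for the second. ∎

### A.2 The Local Step

We use the following standard result. It follows by binary search from the algorithms for polynomial inequalities of Renegar (1992); see also Basu et al. (2006).

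**Fact.** Given a polynomial of degree at most $J\ge2$ in $k$ variables with $L$-bit dyadic coefficients, one can find a point of the unit ball that maximizes it up to additive error $2^{-L}$, in time $J^{O(k)}\mathrm{poly}(L)$.

**Proof of Lemma 5.** Set $r=10^{-6}$ and $J=\lceil\log_2(6/\varepsilon)\rceil$.

*The procedure.* Let $U$ be the span of the eigenvectors of $\Sigma(c)$ with eigenvalue above $1/4$, and let $k=\dim U$. Let $\Pi$ be the orthogonal projection onto $U^\perp$. For $u\in U$ and $w\in U^\perp$, define
$$\Phi_u(w)=\Pi\big(m(c+u+w)-c\big),\qquad y(u)=c+u+\Phi_u^{\circ J}(0),\qquad H(u)=f(y(u)),$$
where $\Phi_u^{\circ J}$ is the $J$-th iterate. Compute the degree-$J$ Taylor polynomial $H_J$ of $H$ at $0$. Find a point $\hat u$ that maximizes $H_J$ on $\{u\in U:\|u\|\le r\}$ up to additive error $2^{-J}e^{-\Lambda}$. Return $y(\hat u)$.

*Step 1: analytic bounds.* Extend $Z$ to $\mathbb C^D$ using the bilinear pairing, and use Hermitian norms. By (2),
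$$|Z(z)|\le Z(\operatorname{Re}z)\le e^{\|z\|^2/2}.$$
The function $Z-1$ vanishes to second order at $0$ and has modulus below $3$ on the unit ball. The Schwarz lemma on complex lines gives $|Z(z)-1|\le3\|z\|^2$ there. Hence $K=\log Z$ is holomorphic for $\|z\|\le1/3$, with $|K|\le1/2$.

On real points, $m=\nabla K$ and $\Sigma=\nabla^2K$. We use these formulas to extend both maps. Suppose $\|z\|\le1/6$ and $a_1,a_2,a_3$ are unit vectors. Cauchy's estimate for $K(z+\sum_jt_ja_j)$ on the polydisc $|t_j|\le1/18$ bounds the mixed third derivative by $18^3/2<3000$. Therefore
$$\|\Sigma(z)-\Sigma(z')\|\le3000\,\|z-z'\|\qquad\text{for }\|z\|,\|z'\|\le1/6.\tag{6}$$
Recall that $m(0)=0$, $\|\Sigma(0)\|\le1$, $\|c\|\le r$ and $\|\Pi\Sigma(c)\|\le1/4$. So (6) implies
$$\|m(z)\|\le2\|z\|\quad\text{and}\quad\|\Pi\Sigma(z)\|\le\tfrac12\qquad\text{for complex }z\text{ with }\|z\|\le17r.\tag{7}$$

*Step 2: the dimension of $U$.* By (6) and Weyl's inequality, $\Sigma(0)$ has at least $k$ eigenvalues above $1/8$. By (5), its trace is at most $2\Lambda$. Thus $k\le16\Lambda$.

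*Step 3: contraction.* Let $u$ and $w$ lie in the complexifications of $U$ and $U^\perp$, with $\|u\|\le2r$ and $\|w\|\le14r$. Then $\|c+u+w\|\le17r$. By (7), $\Phi_u$ is $\frac12$-Lipschitz on this ball of $w$'s, and $\|\Phi_u(0)\|\le6r+r=7r$. So $\Phi_u$ maps the ball into itself.

Consequently $y(u)$ is holomorphic for $\|u\|\le2r$, and $\|y(u)\|\le17r$. Since $f(z)=f^*Z(z)e^{-\langle z,z\rangle/2}$, the function $H$ is holomorphic there too, with $|H|\le2f^*$. For $\|u\|\le r$, Cauchy's estimate for $t\mapsto H(tu)$ on $|t|\le2$ yields
$$|H(u)-H_J(u)|\le2f^*\sum_{j>J}2^{-j}=2\cdot2^{-J}f^*.\tag{8}$$

*Step 4: correctness.* Write $-c=u^*+w^*$ with $u^*\in U$ and $w^*\in U^\perp$. Both have norm at most $r$. Since $m(0)=0$, we have $\Phi_{u^*}(w^*)=w^*$. By Step 3,
$$\|y(u^*)\|=\|\Phi_{u^*}^{\circ J}(0)-w^*\|\le2^{-J}r.$$
So (2) gives $H(u^*)\ge(1-2^{-J})f^*$. Applying (8) at $u^*$ and at $\hat u$, and using $e^{-\Lambda}\le f^*$, we obtain
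$$f(y(\hat u))=H(\hat u)\ge(1-6\cdot2^{-J})f^*\ge(1-\varepsilon)f^*.$$

*Step 5: running time.* Choose orthonormal coordinates on $U$. Evaluate the formula for $H$ in the ring of power series in $k$ variables truncated at degree $J$. This takes $O(J)\cdot\mathrm{poly}(n,D)$ sums, products, exponentials, and reciprocals of series with positive constant term. Each series has at most $(J+1)^k$ coefficients, so the cost is $\mathrm{poly}(n,D)\,J^{O(\Lambda)}$.

By Cauchy's estimate, the coefficients of $u\mapsto H_J(ru)$ have modulus at most $2(k+1)^{J/2}$. Rounding them to $\mathrm{poly}(J,\Lambda)$ bits and applying the Fact finds $\hat u$ in time $J^{O(\Lambda)}$. ∎

**Proof of Theorem 6.** Choose $T=O(\log\Lambda)$ with $2^{1-T}\sqrt\Lambda\le10^{-6}/2$. Run Algorithm 1 independently $\lceil2ne^{65\Lambda T}\rceil=n\Lambda^{O(\Lambda)}$ times. Apply Lemma 5 to each output, abandoning any call that exceeds its time bound. Return the resulting point of highest density. By Theorem 3, with probability at least $1-e^{-2}$ some output satisfies the hypothesis of Lemma 5. ∎

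**Rounding.** For rational inputs, it suffices to keep a number of bits polynomial in the input length and $\log(1/\varepsilon)$.

- The map $m$ is $\operatorname{diam}(X)^2$-Lipschitz, which bounds the growth of errors in each step of Algorithm 1. Our choice of $T$ leaves slack $10^{-6}/2$.
- The proof of Lemma 5 works for any subspace with $k\le16\Lambda$ and $\|\Pi\Sigma(c)\|\le1/3$, so approximate eigenvectors suffice.
- The series computation has $O(J)$ layers. In a successful call, all intermediate coefficients have size $2^{\mathrm{poly}}$, and each inverted series has constant term at least $f^*/2\ge1/(2n)$. Each layer therefore amplifies errors by at most $2^{\mathrm{poly}}$.

## B Appendix: Hardness of Finding the Highest Mode

### B.1 Impostor Datasets

**Proof of Lemma 10.** The formula for the distances is immediate. Expanding the squares,
$$f_{X'}(y,w)=\frac{e^{-C/2}}n\sum_ie^{-\|y-x_i\|^2/2}\Big[e^{-\|w\|^2/2}\,\frac1M\sum_je^{\sqrt Cw_{ij}}\Big].$$
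The bracket equals $1$ at $w=0$. In general, use $e^t\le1+|t|e^{|t|}$ and $\frac1M\sum_j|w_{ij}|\le\|w\|/\sqrt M$ to get
$$\frac1M\sum_je^{\sqrt Cw_{ij}}\le1+\frac{\sqrt C\|w\|\,e^{\sqrt C\|w\|}}{\sqrt M}\le1+\frac{e^{2\sqrt C\|w\|}}{\sqrt M}.$$
Since $2\sqrt C\|w\|-\|w\|^2/2\le2C$, the bracket is at most $1+e^{2C}/\sqrt M\le1+e^{-C}$. ∎

### B.2 The Construction

Take a 3-CNF formula with $v$ variables and $\ell=O(v^3)$ nonempty clauses. Let $b,s\ge1$ be integers, to be chosen later, and put
$$q=2^b,\qquad d=\lceil v/b\rceil,\qquad\eta=e^{-4q^2}.$$
We assume $d\ge4$. Implied constants may depend on $\gamma$.

**Points as random assignments.** Split the variables into $d$ blocks of size at most $b$. A symbol $a\in\{0,\dots,q-1\}$ encodes an assignment to a block, ignoring spare bits. Let $t_a=-\pi+2\pi a/q$, and consider the Fejér kernels
$$F_a(t)=\Big|\frac1q\sum_{l=0}^{q-1}e^{\mathrm il(t-t_a)}\Big|^2=\frac1q\sum_{|l|<q}\Big(1-\frac{|l|}q\Big)e^{\mathrm il(t-t_a)}.$$
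They satisfy $F_a\ge0$, $\sum_aF_a\equiv1$ and $F_a(t_a)=1$. The absolute values of the Fourier coefficients of each $F_a$ sum to $1$.

A point $y\in\mathbb R^d$ defines a random assignment, in which block $i$ independently receives symbol $a$ with probability $F_a(y_i)$. Let $\varphi_j(y)\in[0,1]$ be the probability that clause $j$ is violated, and let $V(y)=\frac1\ell\sum_j\varphi_j(y)$. Then:

- If the formula is satisfiable, all $\varphi_j$ vanish at some $y^\circ\in[-\pi,\pi]^d$.
- If every assignment violates at least a $\delta$ fraction of the clauses, then $V\ge\delta$ everywhere.

**Undoing the smoothing.** The function $\varphi_j$ depends on at most three coordinates. It is a sum of at most $q^3$ products of Fejér kernels. Define $\psi_j$ by multiplying the Fourier coefficient of $\varphi_j$ at each frequency $\xi$ by $e^{\|\xi\|^2/2}$. Then $\psi_j$ is real, depends on the same coordinates, and satisfies
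$$\mathbb E\,\psi_j(y+g)=\varphi_j(y),\qquad\eta\,|\psi_j|\le\eta\,q^3e^{3q^2/2}\le\tfrac12.$$

Draw $s$ clauses in sequence, independently and uniformly. Keep a clause if it shares no block with any clause already kept. Let $S$ be the set of kept clauses, so that $|S|\le d$. Define
$$h_S(x)=\prod_{j\in S}(1-\eta\psi_j(x))\in[2^{-d},2^d],\qquad h=\mathbb E_S\,h_S.$$
The factors of $h_S$ depend on disjoint sets of coordinates. Therefore
$$G(y):=\mathbb E\,h(y+g)=\mathbb E_S\prod_{j\in S}(1-\eta\varphi_j(y)).\tag{9}$$

**The dataset.** Let $\mathcal B\subset\mathbb R^d$ be the ball of radius $8\sqrt d$ about the origin. Let $\nu$ be the probability distribution with density proportional to $h\mathbf 1_{\mathcal B}$. To sample from $\nu$, draw $S$ and a uniform point $x\in\mathcal B$, and accept $x$ with probability $2^{-d}h_S(x)\ge4^{-d}$.

Let $X$ consist of $n_0=\lceil e^{12d}\rceil$ independent samples. Apply Lemma 10 with $C=\lceil\sqrt{128d/\gamma}\,\rceil^2$ to obtain $X'$. Squared distances in $X$ are at most $256d\le2C\gamma$, so $X'$ is a $\gamma$-near-simplex. It has $n=e^{\Theta(d)}$ points, in dimension $d+n\le2n$.

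**Lemma 11.** Suppose the formula is satisfiable. With probability at least $0.98$, the construction finishes in time $e^{O(d)}\mathrm{poly}(v,q,s)$, and every $\alpha$-mode $(y,w)$ of $f_{X'}$ satisfies
$$G(y)\ge\alpha-4e^{-2d}.$$

**Proof.** By Markov's inequality, $100\cdot4^dn_0$ trials yield all the samples with probability at least $0.99$.

Write $\zeta=e^{-2d}$ and $A=(2\pi)^{d/2}/\int_{\mathcal B}h$. The expected density estimate is
$$\bar f(y):=\mathbb E_{x\sim\nu}\,e^{-\|y-x\|^2/2}=A\cdot\mathbb E\big[h(y+g)\mathbf 1_{\mathcal B}(y+g)\big].$$
Since $h\ge0$, we have $\bar f\le AG$ everywhere.

Next, $\|y^\circ\|\le4\sqrt d$, and
$$\Pr[\|g\|>4\sqrt d\,]\le e^{-4d}\,\mathbb E\,e^{\|g\|^2/4}=2^{d/2}e^{-4d}.$$
As $G(y^\circ)=1$ and $h\le2^d$, it follows that
$$\bar f(y^\circ)\ge A(1-2^{3d/2}e^{-4d})\ge A(1-\zeta).$$
Moreover,
$$\operatorname{vol}\mathcal B\le\int e^{d/2-\|x\|^2/128}\,dx=(2\pi)^{d/2}(8\sqrt e)^d,$$
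so $A\ge(16\sqrt e)^{-d}\ge27^{-d}$.

We now use the standard Hilbert space sampling bound (see Lopez-Paz et al., 2015). The Gaussian kernel is positive definite, so $e^{-\|x-y\|^2/2}=\langle\phi(x),\phi(y)\rangle$ for unit vectors $\phi(x)$ in a Hilbert space. The average of $\phi$ over $X$ has expected squared distance at most $1/n_0$ from its mean. By Markov's inequality and Cauchy–Schwarz, with probability at least $0.99$,
$$\sup_y|f_X(y)-\bar f(y)|\le\frac{10}{\sqrt{n_0}}\le10e^{-6d}\le A\zeta.\tag{10}$$
The last step uses $d\ge4$.

On this event, $\max f_X\ge A(1-2\zeta)$, and $f_X\le A(G+\zeta)$ everywhere. By Lemma 10 and $e^{-C}\le\zeta$, an $\alpha$-mode $(y,w)$ of $f_{X'}$ has $f_X(y)\ge\alpha(1-\zeta)\max f_X$. Hence
$$G(y)\ge\alpha(1-\zeta)(1-2\zeta)-\zeta\ge\alpha-4\zeta.\qquad∎$$

### B.3 Proofs of the Lower Bounds

Both proofs use the same test. Suppose a formula is either satisfiable or has at least a $\delta$ fraction of its clauses violated by every assignment. Build $X'$, rejecting if the construction exceeds its time bound. Run the supposed algorithm to obtain $(y,w)$, and accept if $V(y)<3\delta/4$.

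In the second case $V\ge\delta$ everywhere, so the test never accepts. In the satisfiable case, we show below that the conclusion of Lemma 11 forces $V(y)<\delta/2$. The test then accepts with probability at least $0.98\cdot\frac23$, which repetition amplifies.

**Proof of Theorem 8.** Take $\delta=1/\ell$, $s=1$ and $b=\lfloor\frac\tau3\log_2v\rfloor$. Then $q\le v^{\tau/3}$ and $\log n=\Theta(d)=\Theta(v/\log v)$.

By (9), $G=1-\eta V$. Lemma 11 with $\alpha=1-\varepsilon$ gives
$$V(y)\le e^{4q^2}(\varepsilon+4e^{-2d})\le\exp\big(4v^{2\tau/3}-v^{\tau-o(1)}\big)<\frac1{2\ell}$$
for large $v$.

Finally, $\log n\cdot\log\log n=\Theta(v)$. So the construction and an algorithm with running time $n^{o(\log\log n)}$ together take time $2^{o(v)}$, contradicting ETH. ∎

**Proof of Theorem 9.** Let $\beta,\delta,B$ be the constants of Gap-ETH, and note that $\ell\ge v/3$. Take $s=\lfloor\delta\ell/(12Bb)\rfloor$.

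Each block meets at most $Bb$ clauses. So at any stage of drawing $S$, at most $3sBb\le\delta\ell/4$ clauses share a block with a kept clause. Suppose $V(y)\ge\delta/2$. Then, conditionally on the earlier draws, each draw multiplies the product in (9) by a factor whose expectation is at most $1-\eta\delta/4$. Thus
$$V(y)\ge\delta/2\quad\Longrightarrow\quad G(y)\le e^{-\eta\delta s/4}.$$
By Lemma 11, the test works whenever
$$\alpha>e^{-\eta\delta s/4}+4e^{-2d}.\tag{11}$$

*Part 1.* The construction and an $O(n^a)$-time algorithm together take time $e^{O(ad)}\mathrm{poly}(v,q)$. Choose $b$ to be a constant large enough that this is $O(2^{\beta v})$. Then $\eta$ is a constant, and $\eta\delta s/4\ge c_1d$ for some constant $c_1\in(0,1]$ and all large $v$. Since $\log n=\Theta(d)$, there is a constant $\theta>0$ with $n^{-\theta}\ge e^{-c_1d/2}$. So $\alpha=n^{-\theta}$ satisfies (11) for large $v$, contradicting Gap-ETH.

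*Part 2.* Take $b=\lfloor\frac13\log_2\log v\rfloor$. Then $\eta=v^{-o(1)}$, and both $s$ and $d$ are $v^{1-o(1)}$. The right side of (11) is $\exp(-v^{1-o(1)})$, whereas
$$\alpha=\exp(-(\log n)^\tau)\ge\exp(-O(v^\tau)).$$
So (11) holds for large $v$. Since $\log n=\Theta(v/\log\log v)$, we have $\log n\cdot\log\log\log n=\Theta(v)$. An algorithm with running time $n^{o(\log\log\log n)}$ would therefore give a test with running time $2^{o(v)}$, contradicting Gap-ETH. ∎

**Rounding.** Carry out the sampler with $\mathrm{poly}(d,q)$ bits, keeping the rounded points inside $\mathcal B$. It can be coupled with the exact sampler so that all accept and reject decisions agree, except with probability $e^{-d}$. The Gaussian kernel is $1$-Lipschitz in each argument, so the slack in the last inequality of (10) absorbs the rounding of the points. The number $\sqrt C$ is an integer. Finally, the test needs $V(y)$ only to additive accuracy less than $\delta/4$.
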